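# Symmetric Non-Negative Matrix Factorization Beyond the Rank: The Maximum Number of Identifiable Components in Large Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Symmetric non-negative matrix factorization (NMF) writes an $I\times I$ matrix as $\mathbf W\mathbf W^T$, with $\mathbf W$ non-negative of size $I\times K$. Its uniqueness theory mostly assumes that $K$ is the rank, although $K$ can be far larger than $I$. This paper asks how large $K$ can be in a unique factorization. For all sufficiently large $I$, the maximum is shown to be exactly $I(I-1)/2$, about twice the value given by triangle-free graphs. The extremal matrices are positive definite and element-wise positive. Their factors remain unique, up to splitting columns, when any number of components is allowed. The proof constructs a copositive form with exactly $I(I-1)/2$ zero rays whose outer products are linearly independent. The threshold on $I$ is not made explicit, but for every $I\ge3$ an explicit unique factor with $\lceil (I-2)^2/2\rceil$ columns is also given.**

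***Index Terms*—Symmetric NMF, uniqueness, overcomplete factorization, completely positive matrices, copositive matrices.**

## I. Introduction

### A. Background and Motivation

Symmetric NMF seeks a factorization $\mathbf S=\mathbf W\mathbf W^T$, where $\mathbf W\ge0$ is $I\times K$. A matrix that has one is called *completely positive*, and the least possible $K$ is its *cp-rank* [2]. In clustering, $\mathbf S$ holds similarities among $I$ objects and the columns of $\mathbf W$ describe clusters [3]. The columns can be interpreted with confidence only if $\mathbf S$ determines them.

Huang, Sidiropoulos and Swami [1] gave a necessary condition for uniqueness in terms of supports, and a sufficient one in terms of a second-order cone. The latter is now known as the sufficiently scattered condition [4]. Krone and Kubjas [5] developed a local theory based on rigidity. Both analyses assume $K=\operatorname{rank}(\mathbf S)$.

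Appendix E of [1] extends the algorithm of that paper to $K>\operatorname{rank}(\mathbf S)$, and recovers four components from a matrix of rank three. No uniqueness theory accompanies this extension. Yet the regime is natural: a co-authorship matrix, like the one studied in [1], is a sum of one rank-one term per publication, and publications can outnumber authors. How many components, then, can non-negativity alone identify from an $I\times I$ matrix?

The contributions of this paper are the following. A unique factorization has at most $I(I-1)/2$ components when $I\ge3$ (Theorem 2). The main result is that this number is attained for every sufficiently large $I$ (Theorem 3). An explicit integer construction comes within $3I/2$ of it for every $I\ge3$ (Theorem 4). The largest earlier general family with a uniqueness proof that we know of has $\lfloor I^2/4\rfloor$ components [6]. Matrices of larger cp-rank are known [8]–[10], but large cp-rank does not imply uniqueness, as Section III explains.

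### B. Notation

Vectors and matrices are bold. We write $\mathbf e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, $\circ$ for the element-wise product, and $(\cdot)_+$ for the element-wise positive part. Norms are Euclidean, and $\mathbf W$ has no zero column. Throughout,
$$N_I=I(I-1)/2 .$$

## II. Copositivity Preliminaries

*Definition 1 (Uniqueness):* As in [1], $\mathbf S=\mathbf W\mathbf W^T$ is *unique* if every non-negative $I\times K$ factor of $\mathbf S$ is a column permutation of $\mathbf W$. It is *strongly unique* if every non-negative factor, of any width, becomes a column permutation of $\mathbf W$ after zero columns are deleted and parallel columns are merged. Merging replaces $\alpha\mathbf w,\beta\mathbf w$ by $\sqrt{\alpha^2+\beta^2}\,\mathbf w$.

Strong uniqueness implies uniqueness.

*Definition 2 (Copositive Form):* A quadratic form is *copositive* if it is non-negative on $\mathbb R^I_+$. Its *zeros* are the non-zero vectors of $\mathbb R_+^I$ at which it vanishes, counted up to scaling.

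*Lemma 1:* Suppose that the zeros of a copositive form are exactly the columns $\mathbf w_1,\dots,\mathbf w_K$ of $\mathbf W$, and that the matrices $\mathbf w_k\mathbf w_k^T$ are linearly independent. Then $\mathbf S=\mathbf W\mathbf W^T$ is strongly unique.

*Proof:* Let $\mathbf A$ be the matrix of the form. Its values at the columns of any non-negative factor of $\mathbf S$ sum to $\operatorname{tr}(\mathbf A\mathbf S)=0$. Each column is therefore a multiple of some $\mathbf w_k$. By independence, the squared multipliers belonging to each $\mathbf w_k$ sum to one. ∎

Copositive forms with finitely many zeros were used by Bomze, Schachinger and Ullrich [8], [9] to bound the cp-rank. In [1, Theorem 4], the second-order cone plays a similar role on the range of $\mathbf S$.

## III. Uniqueness Beyond the Rank: Known Results

### A. Shaked-Monderer's Analysis

The *graph* of $\mathbf S$ has an edge for each non-zero entry above the diagonal. The *comparison matrix* is obtained by negating the off-diagonal entries.

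*Theorem 1 (Shaked-Monderer [6]):* Let $\mathbf S$ be completely positive of order $I\ge2$, with a connected triangle-free graph. Then $\mathbf S$ has a strongly unique factorization if and only if its comparison matrix is singular.

The factor then has one column per edge, so this gives up to $\lfloor I^2/4\rfloor$ components. Example 5 of [1] is an instance on the four-cycle.

### B. Bounds on the CP-Rank

Drew, Johnson and Loewy [11] conjectured that the cp-rank is at most $\lfloor I^2/4\rfloor$ for $I\ge4$. This was disproved in [8], and [9] reached $I^2/2-O(I^{3/2})$. For $I\ge5$, the upper bound $I(I+1)/2-4$ is proved in [7]. Lavi [10] recently narrowed the gap between the lower and upper bounds to about $2I$.

*Remark 1:* To obtain cp-rank $K$, it suffices to find a copositive form with finitely many zeros whose outer products span $K$ dimensions. Surplus zeros do no harm. For uniqueness, a single surplus zero $\mathbf w$ is fatal. Indeed, if $\mathbf w\mathbf w^T=\sum_k\lambda_k\mathbf w_k\mathbf w_k^T$, then
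$$\sum_k\mathbf w_k\mathbf w_k^T=\alpha\,\mathbf w\mathbf w^T+\sum_k(1-\alpha\lambda_k)\mathbf w_k\mathbf w_k^T,$$
and $\alpha=1/\max_k\lambda_k$ gives a second factor with at most $K$ columns. We must therefore control the exact number of zeros as well as their span.

## IV. New Results: The Number of Identifiable Components

*Theorem 2 (Necessary Condition):* Let $I\ge3$. Every completely positive $I\times I$ matrix has cp-rank at most $N_I$. In particular, a unique symmetric NMF has $K\le N_I$.

*Proof:* See Appendix A. ∎

*Theorem 3 (Attainment):* There is an $I_0$ such that, for every $I\ge I_0$, some copositive form in $I$ variables has exactly $N_I$ zeros, and their outer products are linearly independent. If $\mathbf W$ has these zeros as columns, then $\mathbf S=\mathbf W\mathbf W^T$ is strongly unique, with $K=N_I$. Moreover, $\mathbf S$ is positive definite and element-wise positive.

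*Proof:* See Section V. ∎

*Corollary 1:* For $I\ge I_0$, a unique symmetric NMF of order $I$ with $K$ components exists if and only if $1\le K\le N_I$. Also, the completely positive cone has an exposed simplicial face of dimension $N_I$, and the largest cp-rank is $N_I$.

*Proof:* The proof of Lemma 1 applies to every subset of the columns in Theorem 3. The face is the one exposed by the form. The upper bounds are Theorem 2. ∎

The next result covers all orders.

*Theorem 4 (Explicit Factors):* Let $I\ge3$. Let the columns of $\mathbf W$ be
$$\mathbf w_{ijk}=(k-j)\mathbf e_i+(k-i)\mathbf e_j+(j-i)\mathbf e_k ,$$
over all $1\le i<j<k\le I$ such that $j-i$ and $k-j$ are odd and at least one of them is $1$. Then $K=\lceil(I-2)^2/2\rceil$, and $\mathbf S=\mathbf W\mathbf W^T$ is strongly unique.

*Proof:* See Appendix B. ∎

*Example 1:* For $I=5$, the factor is
$$\mathbf W=\begin{bmatrix}1&0&0&3&1\\2&1&0&4&0\\1&2&1&0&0\\0&1&2&0&4\\0&0&1&1&3\end{bmatrix},$$
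so five components are identified from a matrix of rank three. For $I=100$, Theorem 4 gives $4802$ components, Theorem 1 gives $2500$, and the upper bound is $4950$.

*Remark 2:* Some restriction on $I$ is needed in Theorem 3, since the largest cp-rank for $I=5$ is six [12]. Theorems 3 and 4 concern specially constructed factors, and make no claim about random ones.

## V. The Extremal Factors: Construction

The form will have one zero for each pair of certain variables, called *nodes*, and a second zero for some of the pairs. Which pairs have two zeros is decided by a fixed finite list of node *types*. The auxiliary coordinates of the zeros are controlled separately, by a subset attached to each node. This separation lets us add zeros until their span is maximal without creating a dependence.

### A. Formulation

Let $\sigma$ be a large prime. Let $\mathcal H=\mathcal H_1\cup\mathcal H_2$ consist of two disjoint copies of $\mathbb Z_\sigma$, called *pools*. The variables are $\mathbf t\in\mathbb R^m$, one per node, and $\mathbf y\in\mathbb R^{\mathcal H}$. Write $\langle\alpha,\beta\rangle$ for the diagonal matrix equal to $\alpha$ on $\mathcal H_1$ and $\beta$ on $\mathcal H_2$.

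Node $i$ has a *type* $(a_i,f_i,b_i,d_i)$, with $a_i,f_i>0$ and integer *weights* $b_i,d_i$. It also has a *word* $\mathcal V_i\subset\mathcal H$, with $D+b_i$ points in $\mathcal H_1$ and $D+d_i$ points in $\mathcal H_2$. Here $D$ is a large constant. Words of different nodes must share at most four points.

Let $\mathbf v_i$ be the indicator of $\mathcal V_i$, let $\mathbf F_i=\langle1,f_i\rangle$, and define
$$\boldsymbol\ell(\mathbf t)=\sum_it_i\mathbf F_i(2\mathbf v_i-\mathbf 1),\qquad C(\mathbf t)=\sum_i\big(a_i^2-\|\mathbf F_i\mathbf v_i\|^2\big)t_i^2+\sum_{i<j}c_{ij}t_it_j .$$
Our form is
$$\Phi(\mathbf t,\mathbf y)=\|\mathbf y+\boldsymbol\ell(\mathbf t)\|^2+C(\mathbf t).\tag{1}$$
Its minimum over $\mathbf y\ge0$ is attained only at $\mathbf y=(-\boldsymbol\ell(\mathbf t))_+$, and equals
$$\varphi(\mathbf t)=\|\boldsymbol\ell(\mathbf t)_+\|^2+C(\mathbf t).$$

To choose $c_{ij}$, suppose that only $t_i,t_j$ are positive. Say that $i$ *leads* in $\mathcal H_1$ if $t_i\ge t_j$, and in $\mathcal H_2$ if $f_it_i\ge f_jt_j$. If $k\in\{i,j\}$ leads in $\mathcal H_1$ and $l\in\{i,j\}$ leads in $\mathcal H_2$, then
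$$\|\boldsymbol\ell(\mathbf t)_+\|^2=(D+b_k)(t_i-t_j)^2+(D+d_l)(f_it_i-f_jt_j)^2+4t_it_j\mathbf v_i^T\mathbf F_i\mathbf F_j\mathbf v_j .\tag{2}$$
Thus $g=\varphi/(t_it_j)$ is a continuously differentiable function of $\rho=t_i/t_j$. On each of at most three intervals it equals $P\rho+R/\rho$ plus a constant, where
$$P=a_i^2+(b_k-b_i)+(d_l-d_i)f_i^2,\qquad R=a_j^2+(b_k-b_j)+(d_l-d_j)f_j^2 .\tag{3}$$
It tends to infinity as $\rho\to0$ and as $\rho\to\infty$. We choose $c_{ij}$ so that $\min g=0$.

*Proposition 1:* Fix a finite list of types. If $D$ is large enough, depending only on this list, then $\Phi$ is copositive, and each of its zeros has exactly two positive $t$-coordinates.

*Proof:* See Appendix C. ∎

The zeros of $\Phi$ therefore correspond to the minimizers of $g$ for the pairs of nodes.

### B. Ties

Up to an additive constant, $g$ depends only on the two types, and it makes sense for real weights too. Call two types, or two nodes of these types, *tied* if $g$ has two minimizers.

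*Definition 3 (Link):* Put $\eta=f_i-f_j$. A *link* from type $i$ to type $j$ is a triple $(u,w,\chi)$ with $\chi>0$, $u\eta>0$, $w\eta>0$, and
$$a_i=\chi w-uf_i,\quad a_j=wf_j-\chi u,\quad b_i-b_j=\chi^2(w^2-u^2),\quad d_i-d_j=u^2-w^2 .\tag{4}$$
The reverse link, from $j$ to $i$, is $(-w,-u,\chi)$.

Given a link, set
$$r_i=wf_i-\chi u,\quad r_j=\chi w-uf_j,\quad \nu=\chi(w^2-u^2),\quad\boldsymbol\Lambda=\langle u,\chi w\rangle,\quad\boldsymbol\Lambda'=\langle w,\chi u\rangle .$$
Direct expansion gives
$$r_j\mathbf F_i-a_i\mathbf F_j=\eta\boldsymbol\Lambda,\qquad r_i\mathbf F_j-a_j\mathbf F_i=\eta\boldsymbol\Lambda',\qquad r_ir_j-a_ia_j=\eta\nu .\tag{5}$$
In particular, $r_j>a_i$, $r_i>a_j$ and $\nu\ne0$.

*Lemma 2:*

1) If two types are sufficiently close to a common type, then $g$ has one minimizer.
2) Linked types are tied, with minimizers $(t_i,t_j)=(r_j,a_i)$ and $(a_j,r_i)$.
3) Every pair sufficiently close to a linked pair either has one minimizer or is joined by a nearby link. Fix type $j$ and the weights of type $i$. Then the nearby points $(f_i,a_i)$ that give a tie form a segment of a line $a=\chi w-uf$. They all use the same link, which depends continuously on the fixed data.

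*Proof:* In the first case $P,R>0$ on every interval, so $g$ is strictly convex.

For linked types, (4) gives
$$r_j^2=a_j^2+(b_i-b_j)+(d_i-d_j)f_j^2,\qquad r_i^2=a_i^2-(b_i-b_j)-(d_i-d_j)f_i^2 .\tag{6}$$
By (3) and (5), the two stated points minimize $g$ on the two outer intervals, and lie strictly inside them. On the middle interval, $g'$ is monotone and passes from positive to negative, so there is no other minimizer. By (2), half the difference of the two minimum values is
$$\Theta=a_ir_j-a_jr_i-(b_i-b_j)-(d_i-d_j)f_if_j ,$$
which vanishes by (4).

For nearby pairs, define $r_i,r_j$ by (6). The same description of $g$ holds, so a tie occurs exactly when $\Theta=0$. The weights fix $\chi$ and $w^2-u^2$. Along this hyperbola, the derivative of $wf_j-\chi u$ with respect to $u$ is $-r_j/w\ne0$. Hence type $j$ determines a unique nearby triple $(u,w,\chi)$, and $\Theta$ vanishes on its line $a_i=\chi w-uf_i$. It vanishes nowhere else nearby, because $\partial\Theta/\partial a_i=(r_ir_j-a_ia_j)/r_i>0$. ∎

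### C. Types

Start from four types.

| Type | $a$ | $f$ | $b=-d$ |
|---|---|---|---|
| $X_1$ | $15/2$ | $3/2$ | $560$ |
| $X_2$ | $45/4$ | $13/12$ | $360$ |
| $X_3$ | $5$ | $2/3$ | $0$ |
| $X_0$ | $135/13$ | $12/13$ | $200$ |

They are pairwise linked, with $\chi=1$. The last column below lists three ratios needed later.

| Link $i\to j$ | $(u,w)$ | $r_j/r_i$ |
|---|---|---|
| $X_1\to X_2$ | $(5,15)$ | $23/42$ |
| $X_2\to X_3$ | $(9,21)$ | $12/11$ |
| $X_1\to X_3$ | $(13,27)$ | $2/3$ |
| $X_1\to X_0$ | $(9,21)$ | |
| $X_0\to X_3$ | $(5,15)$ | |
| $X_2\to X_0$ | $(u_*,w_*)$ | |

Here $(u_*,w_*)\approx(1.36,12.72)$ is the positive solution of $w-13u/12=45/4$ and $w^2-u^2=160$. The three links leaving any one of the four types have different values of $u$.

Multiplying every $a,u,w$ by $n$, and every weight by $n^2$, preserves links and minimizers. Rational weights can thus be made integral.

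*Proposition 2:* Up to this scaling, $X_1,X_2,X_3$, called the *group* types, can be completed to a list with integer weights. The list has six *marker* types, eighteen *probe* types and one *filler* type, with the following properties.

1) Each $X_k$ and two markers form a *family* with equal weights. Their points $(f,a)$ are the vertices of a non-degenerate triangle, and have distinct values of $f$.
2) For each side of each triangle, two probe types are tied to both of its ends. The links from the ends to these probes have the same $u$ and $\chi w$, but $w^2$ differs between the two probes.
3) Each probe type has a third partner in another family, so that its partners are one group type and two markers. The filler type is tied to one group type and to one marker of another family.
4) The three group types are pairwise tied. All ties listed come from links, and every other pair has one minimizer.
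5) Links from a probe or filler type to different families have different values of $u$.
6) If a probe $j$ belongs to a side joining $X_1$ to a marker $s$, then $a_sr_s/(a_jr_j)\notin\{1,\ f_s/f_j,\ (f_s/f_j)^2\}$.

*Proof:* See Appendix D. ∎

Fix this list, and then fix $D$ by Proposition 1, large enough that all pool sizes of words exceed eight. Neither depends on $\sigma$.

### D. Words and Selection

The *core* consists of a group of $2\sigma-1$ nodes of each type $X_1,X_2,X_3$, and one node of each marker type.

For each group, choose two base words of the required sizes. Take all points of these six words, in both pools, to be distinct powers of two, at most $L$. The words of a group are the translates of its base words by $\mathbb Z_\sigma$, acting on both pools at once, with one translate omitted. For the points of the six marker words, take distinct multiples of $3L$ that do not depend on $\sigma$. Call two points of $\mathcal H$ *far* if their residues have cyclic distance greater than $L$.

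Let $\mathcal U\subset\mathbb R^{\mathcal H}$ be the space of vectors that sum to zero on each pool. It has dimension $2\sigma-2$.

*Lemma 3:* For large $\sigma$, the following hold.

1) The words of each group are affinely independent, and their differences span $\mathcal U$.
2) Two points lie together in at most one group word, and in none if they are far. Every point is far from all but at most one of the points in marker words.
3) Suppose that at most $64\sigma^2$ words and at most four points are given. For any prescribed bounded pool sizes, there is a set $\mathcal B$ of these sizes that avoids the given points and meets each given word in at most two points.

*Proof:* Let $(V,V')$ and $(\tilde V,\tilde V')$ be the generating polynomials of the pool parts of a group's two base words. The integer polynomial $V\tilde V'-\tilde VV'$ is non-zero and has degree less than $\sigma-1$. It therefore does not vanish at a primitive $\sigma$-th root of unity. By the discrete Fourier transform, the $2\sigma$ translates span a space of dimension $2\sigma-1$. Their only relation says that the two orbits have equal sums, so omitting one translate leaves a basis. This proves part 1.

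Part 2 holds because a non-zero difference of two powers of two determines them, and because marker points are at least $3L$ apart. For part 3, a random $\mathcal B$ meets a given word in three or more points with probability $O(\sigma^{-3})$, and a union bound applies. ∎

Given a large $I$, choose a prime $\sigma$ with $16\sigma^2\le I\le64\sigma^2$. Starting from the core, proceed as follows.

1) Add a probe node, with any permitted word, whenever this can be done while keeping the outer products of the zeros linearly independent.
2) When no probe node can be added, add filler nodes until $m+2\sigma=I$.

*Proposition 3:* For large $\sigma$, the zeros of the core have independent outer products, and the first step stops with $m+2\sigma\le16\sigma^2$. After the second step, the outer products are still independent, and the quadratic forms vanishing at all zeros make up a space of dimension at most $I$.

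*Proof:* See Appendix E. ∎

*Proof of Theorem 3:* By Proposition 3, the number of zeros is at least $I(I+1)/2-I=N_I$. Lemma 1 gives strong uniqueness, and Theorem 2 shows that the number is exactly $N_I$.

Write $\Phi=\mathbf z^T\mathbf A\mathbf z$ with $\mathbf z=(\mathbf t,\mathbf y)$. By Proposition 1, $\mathbf A$ has a positive diagonal. The $I$ forms $z_i(\mathbf A\mathbf z)_i$ vanish at every zero, by first-order optimality (cf. [7]). They are independent, so they span all forms that vanish there. No product $z_iz_j$ with $i\ne j$ is in their span, and hence $\mathbf S$ is element-wise positive.

If all zeros satisfied $\mathbf b^T\mathbf z=0$ with $\mathbf b\ne0$, the vanishing forms would be exactly the multiples of $\mathbf b^T\mathbf z$. But they include the forms $y_h(y_h+\ell_h(\mathbf t))$, which have no common factor. Hence $\mathbf S$ is positive definite. ∎

## VI. Conclusion

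For all sufficiently large $I$, a unique symmetric NMF can have as many components as $\mathbf S$ has entries above its diagonal, and no more. The maximum is reached without any zero entry or rank deficiency in the data. Explicit factors with three non-zero entries per column come within $3I/2$ of it for every $I\ge3$. The least order at which the bound is attained beyond $I=3$, and the efficient recovery of such factors, are not addressed here.

## Appendix A: Proof of Theorem 2

If $\mathbf S$ had a factor with fewer than $K$ columns, splitting a column in varying proportions would give infinitely many factors with $K$ columns. Uniqueness therefore forces $K$ to be the cp-rank.

We bound the cp-rank by induction on $I$. For $I=3$ it is at most three [2, Theorem 3.3]. The step combines ideas from [7], namely lowering the diagonal and counting complementarity relations, with the Givens rotation of [1, Theorem 3].

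Consider the completely positive matrices that agree with $\mathbf S$ off the diagonal and do not exceed it on the diagonal. This set is compact, so it has a member $\mathbf V\mathbf V^T$ of least trace. By Carathéodory's theorem, we may take the columns of $\mathbf V\ge0$ to have independent outer products.

Let $\mathbf V_{-i}$ be $\mathbf V$ without row $i$, and define
$$\mathcal P_i=\{\mathbf x\ge0:\mathbf V_{-i}\mathbf x=(\mathbf S_{j,i})_{j\ne i}\}.$$
By minimality, row $i$ is the point of least norm in $\mathcal P_i$. The Karush–Kuhn–Tucker conditions give it the form $(\mathbf V_{-i}^T\boldsymbol\lambda_i)_+$. Every column $\mathbf z$ of $\mathbf V$ thus satisfies
$$z_i^2=\sum_{j\ne i}\lambda_{ij}z_iz_j,\qquad i=1,\dots,I .$$
The outer products lie in a space of dimension $N_I$, so $\mathbf V$ has at most $N_I$ columns. Pad it with zero columns to width $N_I$.

Now restore the diagonal one entry at a time, forming $\mathcal P_i$ from the current $\mathbf V$. If $\mathcal P_i$ has a point of squared norm at least $\mathbf S_{i,i}$, then by convexity it has one of squared norm exactly $\mathbf S_{i,i}$. Use that point as row $i$. If this succeeds for every $i$, we are done.

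Otherwise, replace row $i$ by a vertex of $\mathcal P_i$. The vertex has at most $I-1$ positive entries, and squared norm below $\mathbf S_{i,i}$. Append multiples of coordinate vectors to obtain a factor of $\mathbf S$. At most $I$ of its columns have a positive $i$-th entry, and one of them is $\alpha\mathbf e_i$ with $\alpha>0$.

If there is another such column $\mathbf z$, replace the two by
$$c\mathbf z+s\alpha\mathbf e_i,\qquad s\mathbf z-c\alpha\mathbf e_i,$$
where $c,s>0$, $c^2+s^2=1$ and $sz_i=c\alpha$. Both are non-negative, and the second has $i$-th entry zero. In either case, at most $I-1$ columns now have a positive $i$-th entry. By induction, the others can be replaced by at most $N_{I-1}$ columns, and $N_{I-1}+I-1=N_I$. ∎

## Appendix B: Proof of Theorem 4

Copositive forms whose zeros have three-point supports appear in Hildebrand's work [13]. Here we force such supports by the planar Rogers–Shephard inequality [14]. It states that a convex polygon $\Pi$ with non-empty interior satisfies
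$$\operatorname{area}(\Pi-\Pi)\le6\operatorname{area}(\Pi),$$
with equality if and only if $\Pi$ is a triangle.

Put $\mathbf u_i=(-1)^i(1,i)^T$. No two of these vectors are parallel. The columns of $\mathbf W$ lie in the cone
$$\mathcal K=\Big\{\mathbf x\ge0:\sum_ix_i\mathbf u_i=\mathbf 0\Big\}.$$
So do the columns of any other non-negative factor, since they lie in the range of $\mathbf S$.

For non-zero $\mathbf x\in\mathcal K$, the vectors $x_i\mathbf u_i$, in angular order, are the edges of a convex polygon $\Pi$. This order does not depend on $\mathbf x$, so the area of $\Pi$ is a quadratic form in $\mathbf x$. The area of $\Pi-\Pi$ is $\sum_{i<j}(j-i)x_ix_j$. Hence $6\operatorname{area}(\Pi)-\operatorname{area}(\Pi-\Pi)$ is a quadratic form that is non-negative on $\mathcal K$ and vanishes there only on three-point supports. By the trace argument of Lemma 1, every column of every factor is a multiple of some $\mathbf w_{ijk}$ with $j-i$ and $k-j$ odd.

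Next, set $\mu(1)=-1$ and $\mu(2)=2$. For $n\ge3$, set $\mu(n)=0$ if $n$ is odd and $\mu(n)=1$ if $n$ is even. At $\mathbf w_{ijk}$, the form $\sum_{p<q}(q-p)\mu(q-p)x_px_q$ equals
$$(j-i)(k-j)(k-i)\,[\mu(j-i)+\mu(k-j)+\mu(k-i)] .$$
This is zero if one of the two gaps is $1$, and positive otherwise. A second use of the trace argument leaves only multiples of the columns of $\mathbf W$.

It remains to prove independence. Fix an even $n\ge4$. Entries at distance $n-1$ or $n$ from the diagonal receive contributions only from columns with $k-i=n$. Read these entries in the order
$$(1,n),\ (1,n+1),\ (2,n+1),\ (2,n+2),\ \dots,\ (I-n,I).$$
Each involves exactly one column not seen earlier, and all columns with $k-i=n$ appear. Their coefficients in any linear relation therefore vanish. The columns with $k-i=2$ are isolated by the entries $(i,i+2)$.

Finally, $K=2\lfloor(I-1)^2/4\rfloor-(I-2)=\lceil(I-2)^2/2\rceil$. ∎

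## Appendix C: Proof of Proposition 1

Implied constants here depend only on the list of types. The case $\mathbf t=\mathbf 0$ is immediate from (1). Otherwise, normalize $\sum_it_i=1$ and relabel so that $t_1\ge t_2\ge\cdots$. Put $\delta=1-t_1-t_2$ and $\bar{\mathbf t}=(t_1,t_2,0,\dots,0)$.

For $\mathbf s\ge0$ with sum $T$, define
$$\psi(\mathbf s)=\sum_i(2s_i-T)_+^2+T^2-2\|\mathbf s\|^2 .$$
If $t_1\ge1/2$, then $\psi(\mathbf t)=2\big((1-t_1)^2-\sum_{i\ge2}t_i^2\big)\ge2(1-t_1)\delta$. If $t_1<1/2$, then $\psi(\mathbf t)=\sum_it_i(1-2t_i)\ge(1-t_1)(1-2t_2)$. In both cases,
$$\psi(\mathbf t)\ge(1-t_1)\delta .\tag{7}$$
By symmetry and homogeneity, $\psi\ge0$ on the whole orthant.

Consider one pool, with $s_i=t_i$ for $\mathcal H_1$ and $s_i=f_it_i$ for $\mathcal H_2$. On it, $\ell_h(\mathbf t)=2\sum_{i:h\in\mathcal V_i}s_i-T$. Let $n_i=D+O(1)$ be the size of $\mathcal V_i$ in this pool, and let $o\le4$ be that of $\mathcal V_1\cap\mathcal V_2$. The pool's contribution to $\|\boldsymbol\ell(\mathbf t)_+\|^2$ is at least
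$$\sum_{i=1}^2(n_i-o)(2s_i-T)_+^2+o\,(2s_1+2s_2-T)_+^2+\sum_{i\ge3}(n_i-8)(2s_i-T)_+^2 .$$
The last sum has at most one non-zero term, and that term has $2s_i-T=O(\delta)$. Equality holds at $\bar{\mathbf t}$. After $D\sum_i(2s_i-T)_+^2$ is subtracted, this expression has bounded coefficients, and changes by $O(\delta)$ between $\mathbf t$ and $\bar{\mathbf t}$.

By (2), $c_{ij}=2D(1+f_if_j)+O(1)$. So $C(\mathbf t)$ is the sum over the two pools of $D(T^2-2\|\mathbf s\|^2)$, plus a quadratic form with bounded coefficients. That form also changes by $O(\delta)$.

The function $\psi$ vanishes on vectors with at most two non-zero entries. Combining the estimates with (7) gives a constant $C_1$ such that
$$\varphi(\mathbf t)\ge\varphi(\bar{\mathbf t})+\big(D(1-t_1)-C_1\big)\delta .$$
By the choice of $c_{12}$, we have $\varphi(\bar{\mathbf t})\ge0$. If $D(1-t_1)>C_1$, then $\varphi(\mathbf t)\ge0$, with equality only when $\delta=0$. Otherwise $1-t_1=O(1/D)$, and $\varphi(\mathbf t)\ge a_1^2-O(1/D)>0$ for large $D$. ∎

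## Appendix D: Proof of Proposition 2

Markers will lie close to their group types, and probes and the filler close to $X_0$. Take these neighborhoods so small that Lemma 2 applies to every pair of types.

Property 5 then follows from the table of links by continuity. So does property 6, because the link $X_1\to X_0$ has
$$\frac{a_ir_i}{a_jr_j}=\frac{169}{132},\qquad\frac{f_i}{f_j}=\frac{13}{8}.$$

Choose two markers with the weights of $X_k$. Take the resulting triangle small and non-degenerate, with all three sides nearly parallel to the line of points tied to $X_0$. This gives property 1.

Write a side as $a=A-uf$. For $w$ near its value in the link $X_k\to X_0$, the triple $(u,w,A/w)$ is near that link. Through (4), it determines weights near those of $X_0$, and a line of types with these weights that are tied to both ends of the side.

Choose a third partner in another family: a marker if the side contains $X_k$, and a group type otherwise. By Lemma 2, the types with these weights that are tied to the third partner form a second line, of different slope. The two lines meet near $X_0$, and their intersection is the probe type. Use two different values of $w$ for each side. Define the filler in the same way, with the weights of $X_0$, from the lines tied to $X_1$ and to a marker of the second family. This gives properties 2 and 3.

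The marker coordinates and the eighteen values of $w$ range over a non-empty open set. Each unwanted tie defines a relatively closed subset of it. We check that this subset has empty interior.

*The tie involves a marker.* The other type does not depend on that marker. Changing the marker's $a$ breaks the tie.

*The tie joins a probe or filler to a group type that is not its partner.* Keep the weights of the probe or filler fixed, and move it along the line tied to its own group partner. If it has a marker as its only partner in some family, this is done by changing that marker's $a$. Otherwise its side joins two markers. In that case, move the side's link along its hyperbola, and move both markers with it. The line tied to the unwanted group type stays fixed and has a different slope, so the tie breaks.

A rational parameter point can therefore be chosen outside all these subsets. This gives property 4. By (4), all weights are rational, and scaling makes them integers. ∎

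## Appendix E: Proof of Proposition 3

### A. The Tie Equations

Use the linear coordinates $(\mathbf t,\mathbf x)$, where $\mathbf x=\mathbf y+\boldsymbol\ell(\mathbf t)$. At a zero, $\mathbf x=\boldsymbol\ell(\mathbf t)_+$, so the $2\sigma$ forms $x_hy_h$ vanish. Modulo these forms, every quadratic form is uniquely
$$\Xi=\sum_i\kappa_it_i^2+\sum_{i<j}\gamma_{ij}t_it_j+\sum_it_i\mathbf q_i^T\mathbf x+\mathbf x^T\mathbf Q\mathbf x ,$$
with $\mathbf Q$ symmetric and of zero diagonal. Put $\mathbf p_i=(\mathbf 1-2\mathbf v_i)\circ\mathbf q_i$.

The coefficient $\gamma_{ij}$ affects only the zeros of the pair $\{i,j\}$. It is determined by requiring $\Xi$ to vanish at one of them. A tied pair imposes one more condition: $\Xi/(t_it_j)$ must agree at its two zeros. We call this its *tie equation*. The outer products of all zeros are independent if and only if the tie equations are independent.

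By (5), the two zeros $(t_i,t_j)=(r_j,a_i)$ and $(a_j,r_i)$ have, respectively,
$$\mathbf x'=\eta\boldsymbol\Lambda\mathbf v_i+2a_i\mathbf F_j\mathbf o,\qquad\mathbf x''=\eta\boldsymbol\Lambda'\mathbf v_j+2a_j\mathbf F_i\mathbf o,\qquad\mathbf o=\mathbf v_i\circ\mathbf v_j .$$
Also $\mathbf x'=\eta\boldsymbol\Lambda(\mathbf v_i-2\mathbf o)+2r_j\mathbf F_i\mathbf o$. At the first zero, the $\mathbf q$-terms of $\Xi/(t_it_j)$ are therefore
$$-\frac{\eta}{a_i}\mathbf p_i^T\boldsymbol\Lambda\mathbf v_i+\frac{\eta}{r_j}\mathbf p_j^T\boldsymbol\Lambda\mathbf v_i+2\mathbf q_i^T\mathbf F_j\mathbf o+2\mathbf q_j^T\mathbf F_i\mathbf o .$$
The last two terms recur at the second zero. Subtracting and dividing by $\eta$, the tie equation becomes
$$B_{ij}+B_{ji}+Z_{ij}=0,\tag{8}$$
where
$$B_{ij}=\frac{\nu\kappa_i}{a_ir_i}-\frac{\mathbf p_i^T\boldsymbol\Lambda\mathbf v_i}{a_i}-\frac{\mathbf p_i^T\boldsymbol\Lambda'\mathbf v_j}{r_i},\qquad Z_{ij}=\frac1\eta\left(\frac{\mathbf x'^T\mathbf Q\mathbf x'}{a_ir_j}-\frac{\mathbf x''^T\mathbf Q\mathbf x''}{a_jr_i}\right).$$
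The term $B_{ji}$ uses the reverse link, which replaces $(\nu,\boldsymbol\Lambda,\boldsymbol\Lambda')$ by $(-\nu,-\boldsymbol\Lambda',-\boldsymbol\Lambda)$.

Call node $i$ *flat* if $\mathbf p_i\perp\mathcal U$. Then $\mathbf p_i$ takes constant values $\pi_1,\pi_2$ on the two pools. Using (4), $ur_i+wa_i=\nu$ and $\chi(wr_i+ua_i)=\nu f_i$, we obtain
$$B_{ij}=\frac{\nu}{r_i}(\xi_i+u\zeta_i),\tag{9}$$
where
$$\xi_i=\frac{\kappa_i-\pi_1(D+b_i)-\pi_2f_i(D+d_i)}{a_i}+\pi_1a_i,\qquad\zeta_i=\pi_1f_i-\pi_2 .$$
The numbers $\xi_i,\zeta_i$ do not depend on the link. Call a flat node *null* if $\xi_i=\zeta_i=0$. The null values of $(\kappa_i,\mathbf p_i)$ form a one-dimensional space.

### B. The Core

Set $\mathbf Q=\mathbf 0$ and consider a solution of the equations among the three groups. By Lemma 3, group $k$ defines a bilinear form $M_k$ on $\mathcal U$ through
$$M_k(\mathbf v_i-\mathbf v_{i'},\boldsymbol\beta)=(\mathbf p_i-\mathbf p_{i'})^T\boldsymbol\beta .$$
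For the link from group $k$ to group $l$, taking differences of (8) in both nodes gives
$$M_k(\boldsymbol\alpha,\boldsymbol\Lambda'\boldsymbol\beta)/r_k=M_l(\boldsymbol\beta,\boldsymbol\Lambda\boldsymbol\alpha)/r_l .$$

Let each of $\boldsymbol\alpha,\boldsymbol\beta\in\mathcal U$ be supported in one pool. Compare the path $1\to2\to3$ with the link $1\to3$. The table of links gives
$$M_1(\boldsymbol\beta,\boldsymbol\alpha)=\frac{69}{77}\Big(\frac{91}{27}\Big)^{n}M_1(\boldsymbol\alpha,\boldsymbol\beta).$$
Here $n=1$ if both pools are $\mathcal H_1$, $n=-1$ if both are $\mathcal H_2$, and $n=0$ otherwise. The multiplier is never $\pm1$. Applying the identity twice gives $M_1=0$, and then $M_2=M_3=0$. We have shown:

(a) If $\mathbf Q=\mathbf 0$, the restriction of $\mathbf p_i$ to $\mathcal U$ is the same throughout each group.

Suppose that these three restrictions vanish. By (8) and (9), $B_{ij}=-B_{ji}$ is then one constant for each pair of groups. The two links from a group to the other groups have different $u$. Hence:

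(b) If $\mathbf Q=\mathbf 0$ and the groups are flat, then $(\xi_i,\zeta_i)$ is the same throughout each group, and is determined by three constants in all.

The groups have $3(2\sigma-1)(2\sigma+1)$ unknowns. By (a) and (b), their solutions with $\mathbf Q=\mathbf 0$ have dimension at most
$$3(2\sigma-2)+3+3(2\sigma-1)=6(2\sigma-1).$$
The rank is thus at least $3(2\sigma-1)^2$, which is the number of equations. Markers have no ties within the core, so the core equations are independent.

### C. Adding a Node

Let $j$ be a probe or filler node, and suppose that $B_{ji}=0$ for all its partners $i$. Differences over its partner group show that $j$ is flat. By (9) and property 5 of Proposition 2, it is null. Conversely, a null node has every $B_{ji}=0$. So the new equations have rank exactly $2\sigma$ in the $2\sigma+1$ new unknowns $(\kappa_j,\mathbf p_j)$.

A filler has $2\sigma$ partners, so adding it always preserves independence. A word for it exists by Lemma 3.

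A probe has $2\sigma+1$ partners. Eliminating its own unknowns leaves one linear condition on $\mathbf Q$ and the core unknowns. Independence is preserved exactly when this condition does not follow from the existing equations. The number of accepted probes is therefore at most
$$(6\sigma+3)(2\sigma+1)+\sigma(2\sigma-1)\le15\sigma^2 ,$$
and the first step stops with $m+2\sigma\le16\sigma^2$.

Fix any solution of the tie equations at that moment. Since no further probe is accepted, *this solution extends to any one further probe, of any probe type and with any permitted word.* We show that $\mathbf Q=\mathbf 0$ and that every node is null.

### D. The Matrix $\mathbf Q$ Vanishes

Let $s$ be a marker, and let $G$ be the group of its family. Consider a probe $j$ for the side joining them, with word $\mathbf v$. By Lemma 3, $\mathbf v_s=\sum_{i\in G}\lambda_i\mathbf v_i$ with $\sum_i\lambda_i=1$. The marker and the group use the same link to $j$, and $B_{ji}$ is affine in $\mathbf v_i$. Hence (8) gives
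$$B_{sj}+Z_{sj}-\sum_{i\in G}\lambda_i(B_{ij}+Z_{ij})=0\tag{10}$$
for every permitted $\mathbf v$.

The left side of (10) has degree at most two in $\mathbf v$, and only the $Z$-terms contribute in degree two. Denote diagonal entries of diagonal matrices by subscripts $h,h'$, and put $\eta_i=f_i-f_j$. In $Z_{ij}$, the coefficient of $Q_{hh'}v_hv_{h'}$ is
$$-\frac{\eta_i\Lambda'_h\Lambda'_{h'}}{a_jr_i}-\frac2{r_i}\big(F_{i,h}\Lambda'_{h'}v_{i,h}+\Lambda'_hF_{i,h'}v_{i,h'}\big)+\frac4{\eta_i}\Big(\frac{a_iF_{j,h}F_{j,h'}}{r_j}-\frac{a_jF_{i,h}F_{i,h'}}{r_i}\Big)v_{i,h}v_{i,h'} .$$
If no word of $G$ contains both $h$ and $h'$, the corresponding coefficient in (10) is therefore
$$\omega_{hh'}=\omega_0+\omega_1v_{s,h}+\omega_1'v_{s,h'}+\omega_2v_{s,h}v_{s,h'} .\tag{11}$$
For a given probe type, the four constants depend only on the pools of $h$ and $h'$.

Recall that $r_i=wf_i-\chi u$. Each of $1/r_i$, $f_i/r_i$ and $\eta_i/r_i$ is an injective function of $f_i$, since $w$, $u$ and $a_j$ are non-zero. As $f_s\ne f_G$, the constants $\omega_0,\omega_1,\omega_1'$ are non-zero. In the first family, $\omega_2\ne0$ as well, by property 6 of Proposition 2.

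Take four distinct points, with $h_1,h_2$ in one pool and $h_3,h_4$ in one pool, possibly the same. By Lemma 3, there is a set $\mathcal B$ for which all four words $\mathcal B\cup\{h_p,h_q\}$, with $p\in\{1,2\}$ and $q\in\{3,4\}$, are permitted. Abbreviate the subscript $h_ph_q$ to $pq$. The alternating sum of (10) over these words is
$$\omega_{13}Q_{13}-\omega_{14}Q_{14}-\omega_{23}Q_{23}+\omega_{24}Q_{24}=0 .\tag{12}$$
Fix the two pools. We apply (12) in three ways.

*First,* let $h_3\ne h_4$ be arbitrary, and let $h_2$ be far from both and outside all marker words. By Lemma 3, there are two markers $s,s'$ all of whose points are far from $h_3$ and $h_4$. Choose $h_1\in\mathcal V_s$. Equation (12), for $s'$ and then for $s$, gives
$$Q_{13}-Q_{14}=Q_{23}-Q_{24},\qquad(\omega_0+\omega_1)(Q_{13}-Q_{14})=\omega_0(Q_{23}-Q_{24}).$$
Since $\omega_1\ne0$, we get $Q_{23}=Q_{24}$.

*Second,* let $h_1\ne h_3$ be arbitrary. Choose $h_2,h_4$ outside all marker words, far from each other and from $h_1,h_3$. At most one group has a word containing both $h_1$ and $h_3$. So some marker avoids both points and belongs to a family whose group has no such word. For this marker, (12) gives $Q_{13}=Q_{14}+Q_{23}-Q_{24}$. The first application, with the pools taken in both orders, gives $Q_{14}=Q_{23}=Q_{24}$. Thus $Q_{13}=Q_{24}$. One choice of $(h_2,h_4)$ serves any two pairs $(h_1,h_3)$, so all off-diagonal entries in this block of $\mathbf Q$ equal one constant $q$.

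*Third,* take $h_1,h_3$ in the word of a marker of the first family, and $h_2,h_4$ as before. By (11), equation (12) reduces to $\omega_2q=0$.

Hence $\mathbf Q=\mathbf 0$.

### E. Every Node Is Null

Now (10) is affine in $\mathbf v$. Compare two permitted words that differ by exchanging two given points of one pool. Together with (a), this gives
$$\mathbf p_s|_{\mathcal U}/r_s=\mathbf p_G|_{\mathcal U}/r_G ,$$
where $\mathbf p_G|_{\mathcal U}$ is the common restriction in the group.

For the ends $i,i'$ of any side, put $A=\chi w$. Then
$$\frac{r_i}{r_{i'}}=\frac{w^2f_i-Au}{w^2f_{i'}-Au}.\tag{13}$$
This ratio differs between the two probe types of the side, because $Au\ne0$ and $f_i\ne f_{i'}$. Both restrictions above must therefore vanish. All core nodes are flat, and by (b) each group has a common value of $(\xi,\zeta)$.

Take any side, and extend the solution to a probe $j$ for it. Over the partner group of $j$, the value $B_{ij}$ is constant. So $B_{ji}$ is constant there too, and $j$ is flat. By (9), $B_{ji}$ then agrees at the two ends $i,i'$ of the side, and (8) gives
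$$(\xi_i+u\zeta_i)/r_i=(\xi_{i'}+u\zeta_{i'})/r_{i'} .$$
Using both probe types and (13), we get $\xi+u\zeta=0$ at both ends. Each vertex of a triangle lies on two sides with different $u$, so every core node is null.

It follows that $B_{ji}=0$ for every probe or filler $j$ and each of its partners $i$. By part C, these nodes are null as well.

The final tie equations are thus independent, and their solutions have dimension at most $m$. Restoring the $2\sigma$ forms $x_hy_h$, the quadratic forms that vanish at all zeros have dimension at most $m+2\sigma=I$. ∎
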